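# An exact dependence condition for the constant correlation matrix test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wied's test for a constant correlation matrix assumes $2r>4$ bounded moments and near-epoch dependence of size $-(r-1)/(r-2)$ on a mixing sequence. We keep his moment assumption, constant means and variances, and a convergent long-run covariance matrix. Like him, we do not assume stationarity. We show that the limit theory holds for all such processes with given nonincreasing approximation and mixing rates $v_m$ and $\alpha_m$ if and only if
$$\sum_{m=n}^{n^2}\big(m^{1/(r-2)}v_m^2+m^{2/(r-2)}\alpha_m\big)\to0 .$$
This halves the required size, and the original bootstrap moment assumption becomes redundant. Whenever the condition fails, there is a null process that the test rejects with probability tending to one along a subsequence. Over classes defined by the moment and dependence bounds alone, changes of order $T^{-1/2}$ are uniformly detectable if and only if the full series converges. For slower power-law decay we find the minimax rate, except on one critical set of exponents.

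## 1. Introduction

Asset returns have heavy tails, and their large values arrive in clusters. A test for changes in their correlations has to tolerate both features, so it matters how much persistence is admissible for a given number of moments.

Wied, Krämer and Dehling (2012) developed a fluctuation test for a single correlation. Wied (2017) extended it to correlation matrices, with a block bootstrap normalization. Both papers assume $2r$ bounded moments for some $r>2$, and $L_2$ near-epoch dependence (NED) of size $-(r-1)/(r-2)$ on an $\alpha$-mixing sequence of size $-r/(r-2)$. By a product rule in Davidson (1994, p. 273), squares and cross products are then NED of size $-1/2$. This is the size required by the functional limit theorem of de Jong and Davidson (2000) and the bootstrap theorem of Calhoun (2018). Later correlation tests relax other assumptions. Dette, Wu and Zhou (2019) and Mies (2023) allow moving means and variances, and Archakov (2026) replaces moments by ellipticity.

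For sums of mixing variables, sharp conditions are classical. Doukhan, Massart and Rio (1994) proved the stationary invariance principle under $r$ moments and $\sum m^{2/(r-2)}\alpha_m<\infty$. See Bradley (1997) for sharpness and Merlevède and Peligrad (2020) for nonstationary arrays. Herrndorf (1984) and Merlevède and Peligrad (2000) showed that assumptions on the variance of the sums can replace part of the summability. These results do not determine the price of approximating the observations in $L_2$ when the statistic involves their products.

We give the exact condition in Wied's framework, jointly in the NED and mixing rates. On the scale of powers, the critical NED size is half the original one. For rates strictly faster than the critical power, sufficiency already follows from Hölder's inequality and the theorems above, and we claim no novelty for that step. The contributions are the boundary, its necessity, and lower bounds for all tests.

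To see the gain at the boundary, let $v_m^2=m^{-(r-1)/(r-2)}(\log m)^{-x}$ with independent innovations. Hölder's inequality and the stationary projective criterion of Peligrad and Utev (2005) require $x>2(r-1)/(r-2)$. The exact requirement is $x>1$. Our condition also allows the series of Doukhan, Massart and Rio to diverge.

The main tool is a maximal inequality in which different time scales are almost orthogonal. It builds on the mixingale decomposition of McLeish (1975); its counterpart for purely mixing sequences is due to Rio (1995). The counterexample places the variance in rare, long episodes, an idea that goes back to Davydov (1973) and Herrndorf (1983).

Section 2 treats the null distribution and the bootstrap, Section 3 the counterexample, and Section 4 local power. Section 5 concludes. The proofs are in the appendix.

## 2. The Fluctuation Test

Let $X_1,\dots,X_T$ be random vectors in $\mathbb R^p$, with $p\ge2$ fixed. Triangular arrays are allowed. The vector $\rho_t$ collects the $p(p-1)/2$ correlations of $X_t$. Under $H_0$, $\rho_t=\rho$ for all $t$ and $T$.

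Let $\hat\rho_k$ be the vector of empirical correlations of the first $k$ observations. An empirical correlation is set to zero if its denominator vanishes. Let $Y_t$ collect the monomials $X_{i,t}$ and $X_{i,t}X_{j,t}$, $i\le j$, and put $U_t=Y_t-\mathsf EY_t$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm and $\|\cdot\|_q$ for the $L_q$-norm.

Fix $r>2$ and nonincreasing nonnegative sequences $(v_m)_{m\ge1}$ and $(\alpha_m)_{m\ge 1}$ that tend to zero. Below, $L$ is a finite constant.

**Assumption 1.** For each $s\in[0,1]$, $T^{-1}\mathsf{Cov}(\sum_{t\le sT}U_t)\to sD$, where $D$ is positive definite.

**Assumption 2.** $\mathsf E|X_t|^{2r}\le L$ for all $t$ and $T$.

**Assumption 3.** There is a sequence $(V_t)_{t\in\mathbb Z}$ whose strong mixing coefficients are at most $L\alpha_m$ and such that, with $\mathcal F_s^t=\sigma(V_s,\dots,V_t)$,
$$\|X_t-\mathsf E(X_t\mid\mathcal F_{t-m}^{t+m})\|_2\le Lv_m\qquad\text{for all }t,\ T\text{ and }m\ge1 .$$

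**Assumption 4.** The means and variances do not depend on $t$ or $T$, and the variances are positive.

For a single sequence, Assumptions 1, 2 and 4 are those of Wied (2017). His Assumption 3 is the case
$$v_m=m^{-a},\quad \alpha_m=m^{-b},\qquad a>\frac{r-1}{r-2},\quad b>\frac r{r-2}.$$
We replace these rates by the condition
$$\lim_{n\to\infty}\sum_{m=n}^{n^2}c_m=0,\qquad\text{where}\quad c_m:=m^{1/(r-2)}v_m^2+m^{2/(r-2)}\alpha_m . \tag{1}$$
For power laws, (1) means $a>(r-1)/(2(r-2))$ and $b>r/(r-2)$. In general it holds if $c_m=o(1/(m\log m))$, and it fails if $c_m\asymp1/(m\log m)$.

Let $H$ be the Jacobian of the map from moments to correlations, evaluated at the null moments. It has full row rank, so $E:=HDH'$ is positive definite. Let $\mathbb B$ be a vector of independent standard Brownian bridges, and put $\tau(s)=\lfloor2+s(T-2)\rfloor$.

**Theorem 1.** *Under $H_0$, Assumptions 1–4 and (1),*
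$$\frac{\tau(s)}{\sqrt T}(\hat\rho_{\tau(s)}-\hat\rho_T)\Rightarrow E^{1/2}\mathbb B(s)\qquad\text{in }D([0,1],\mathbb R^{p(p-1)/2}).$$

To estimate $E$, draw $\lfloor T/l\rfloor$ of the $T-l+1$ windows of length $l$ with replacement, and compute the correlations $\hat\rho^*$ of the resample. Let $\hat E$ be the empirical covariance matrix of $B$ replicates of $\sqrt T\hat\rho^*$. Stars denote conditioning on the data. Wied's test compares
$$A_T=\max_{2\le k\le T}\frac k{\sqrt T}\big|\hat E^{-1/2}(\hat\rho_k-\hat\rho_T)\big|_1$$
with a quantile of $\sup_s|\mathbb B(s)|_1$. We put $A_T=\infty$ if $\hat E$ is singular.

**Assumption 5.** $T^\gamma\le l\le T^{1-\gamma}$ for some $\gamma>0$ and all large $T$, and $B\to\infty$.

**Theorem 2.** *Under $H_0$, Assumptions 1–5 and (1), both $\mathsf{Cov}^*(\sqrt T\hat\rho^*)$ and $\hat E$ converge in probability to $E$. Moreover,*
$$\mathsf E^*|\sqrt T(\hat\rho^*-\hat\rho_T)|^4=O_{\mathsf P}(1).$$
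*In particular, $A_T\to_d\sup_s|\mathbb B(s)|_1$.*

The moment bound implies Assumption 6 of Wied (2017), which can therefore be dropped.

## 3. A Counterexample

Condition (1) cannot be weakened.

**Theorem 3.** *Suppose that (1) fails. Then there is a single sequence $(X_t)$ satisfying $H_0$ and Assumptions 1–4, and a subsequence of sample sizes, along which*
$$\sqrt T(\hat\rho_{T/2}-\hat\rho_T)_1\to_p0,\qquad \hat E_{11}\to_p0,\qquad A_T\to_p\infty .$$
*This holds for every block length $l=o(T)$ and every choice of $B$. The sequence is either NED on an i.i.d. sequence or is itself the mixing sequence $(V_t)$.*

Thus the conclusions of Theorems 1 and 2 both fail, and we obtain a dichotomy.

**Corollary 1.** *Let Assumption 5 hold. If (1) holds, the rejection probability tends to the nominal level for every null process satisfying Assumptions 1–4. Otherwise its upper limit is one for some such process.*

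The following heuristic explains the form of (1). Consider bursts of length $m$ that cover a fraction $\pi$ of the time and during which products have size $K$. They contribute

- $\pi K^r$ to the moment bound,
- $\pi K$ to $v_m^2$, or alternatively $\pi$ to $\alpha_m$,
- $m\pi K^2$ to the long-run variance.

With $K=m^{1/(r-2)}$, one dyadic scale can therefore carry a long-run variance of order $mc_m$. Bursts with $T^{(r-2)/(2r-2)}\ll m\ll T$ count fully in Assumption 1, but typically do not occur in a sample of size $T$. Condition (1) says that these scales together carry no variance.

## 4. Local Power

Condition (1) also suffices under local alternatives.

**Theorem 4.** *Let $\rho_t=\rho+T^{-1/2}g(t/T)$, with $g$ bounded and Riemann integrable. Under Assumptions 1–4 and (1), the process in Theorem 1 converges to*
$$E^{1/2}\mathbb B(s)+\int_0^sg(u)\,du-s\int_0^1g(u)\,du .$$
*If Assumption 5 also holds, the covariance and moment statements of Theorem 2 remain true.*

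We next ask what an arbitrary test can achieve uniformly. Assumption 1 concerns only a limit, so it plays no part here. Consider all laws of $(X_1,\dots,X_T)$ with zero means and unit variances that satisfy Assumptions 2 and 3 with a given $L$.

Under the null, $\rho_t$ is constant. Under the alternative, it is constant on each half of the sample, and some entry jumps by at least $\Delta$. Let $\Delta_T$ be the infimum of those $\Delta$ for which some test has maximal type I and type II error probabilities with sum at most $1/2$.

**Theorem 5.** *Let $L\ge L_0$, where $L_0$ depends only on $r$ and $p$.*

*(i) If $\sum_mc_m<\infty$, then $\Delta_T\asymp T^{-1/2}$. Otherwise $\sqrt T\Delta_T\to\infty$.*

*(ii) Let $v_m=m^{-a}$ and $\alpha_m=m^{-b}$ with $a,b>0$, and put*
$$\kappa=\min\Big\{\frac{2a(r-1)}{2ar+r-1},\ \frac{b(r-1)}{(b+1)r}\Big\}.$$
*If $\kappa<1/2$ and $a\ne\kappa$, then $\Delta_T\asymp T^{-\min(a,\kappa)}$.*

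For power laws, the series in (i) converges exactly when $\kappa>1/2$. The null processes used for the lower bound in (i), and for the rate $T^{-\kappa}$, are strictly stationary and finitely dependent.

As an illustration, take six moments ($r=3$) and $b>3$. The original assumption is $a>2$, whereas $a>1$ is necessary and sufficient for the rate $T^{-1/2}$. At $a=1/2$ the best possible rate is $T^{-2/5}$.

## 5. Conclusion

The dependence that the correlation test can bear is governed by the numbers $c_m$. Its limit theory holds throughout Wied's framework exactly when their sums over $[n,n^2]$ vanish. Uniform detection at the parametric rate is possible exactly when their total is finite.

The example in Theorem 3 uses the nonstationarity that this framework permits. We do not claim that (1) is necessary among strictly stationary sequences satisfying Assumption 1. We have also not determined the exact order of $\Delta_T$ when $\kappa=1/2$ or $a=\kappa$.

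## A. Appendix

We write $\lesssim$ for inequality up to a constant. In Lemmas 1 and 2 this constant depends only on $r,p,L$ and fixed exponents. Put $\beta=1/(r-2)$ and
$$\delta_j=2^jc_{2^j}=2^{j(1+\beta)}v_{2^j}^2+2^{j(1+2\beta)}\alpha_{2^j}.$$
By monotonicity, $\delta_{j+1}\lesssim\sum_{2^j\le m<2^{j+1}}c_m\lesssim\delta_j$. Hence $\sum c_m$ and $\sum\delta_j$ converge together. Also, (1) is equivalent to
$$\sum_{J\le j\le CJ}\delta_j\to0\quad(J\to\infty)\qquad\text{for one, and then every, }C>1. \tag{2}$$

Let $\mathcal F_t=\mathcal F_{-\infty}^t$. For $j\ge0$ define
$$U_t^{[j]}=\mathsf E(U_t\mid\mathcal F_{t+2^{j+1}})-\mathsf E(U_t\mid\mathcal F_{t-2^{j+1}}),\qquad W_{t,j}=U_t^{[j+1]}-U_t^{[j]},$$
$$\psi_{t,q}(m)=\|U_t-\mathsf E(U_t\mid\mathcal F_{t-m}^{t+m})\|_q+\|\mathsf E(U_t\mid\mathcal F_{t-2m})\|_q .$$
Then $\|U_t-U_t^{[j]}\|_q\le2\psi_{t,q}(2^j)$ and $\|W_{t,j}\|_q\le4\psi_{t,q}(2^j)$.

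The variable $W_{t,j}$ is $\mathcal F_{t+2^{j+2}}$-measurable and centered given $\mathcal F_{t-2^{j+2}}$. Its sums over consecutive blocks of length $2^j$ therefore split into nine interleaved martingale difference sequences.

**Lemma 1.** *Let Assumptions 2 and 3 hold. Put $\Xi_t=1+|X_t|^2$ and $q_*=2r/(r+1)$, and let $K>0$.*

*(a) If $q_*<q<r$, then for sufficiently small $\epsilon>0$ and $w(x)=\min(x^{r+\epsilon},x^{r-\epsilon})$,*
$$\psi_{t,q}(m)^q\lesssim K^q\big[\alpha_m+v_m^2/K+\mathsf Ew(\Xi_t/K)\big].$$

*(b) If $1\le q\le q_*$, then $\psi_{t,q}(m)\lesssim v_m+K\alpha_m^{1/q}+K^{1-r/q}$.*

*Proof.* Let $Y$ be a component of $Y_t$, and let $\mathcal G=\mathcal F_{t-m}^{t+m}$. Take a conditionally independent copy $\tilde X$ of $X_t$ given $\mathcal G$, with corresponding $\tilde Y$ and $\tilde\Xi$. Then
$$\|Y-\mathsf E(Y\mid\mathcal G)\|_q\le\|Y-\tilde Y\|_q,\qquad\|X_t-\tilde X\|_2\le2Lv_m .$$
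Put $x=\max(\Xi_t,\tilde\Xi)/K$ and $y=|X_t-\tilde X|^2/K$. We have $y\le4x$ and $|Y-\tilde Y|\lesssim K(xy)^{1/2}$. In case (a):

- If $x>1$, then $(xy)^{q/2}\lesssim x^q\le w(x)$.
- If $x\le1$ and $q\ge2$, then $(xy)^{q/2}\lesssim y$.
- If $x\le1$ and $q<2$, Young's inequality gives $(xy)^{q/2}\le y+x^{q/(2-q)}\le y+w(x)$, because $q/(2-q)>r$.

Taking expectations bounds $\|Y-\tilde Y\|_q^q$ as required. In case (b), Hölder's inequality gives $\|Y-\tilde Y\|_{q_*}\lesssim v_m$.

For the second term of $\psi$, replace $Y$ first by $\mathsf E(Y\mid\mathcal G)$ and then by $Y^\circ=\mathsf E(Y1_{\{|Y|\le K\}}\mid\mathcal G)$. The first error has just been bounded. The $q$th moment of the second is at most $\mathsf E\Xi_t^q1_{\{\Xi_t>K\}}$. This is at most $K^q\mathsf Ew(\Xi_t/K)\lesssim K^{q-r}$.

Finally, the covariance inequality for bounded mixing variables gives $\|\mathsf E(Y^\circ\mid\mathcal F_{t-2m})-\mathsf EY^\circ\|_1\le4KL\alpha_m$. This variable is bounded by $2K$, so its $q$th moment is $\lesssim K^q\alpha_m$. ∎

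In particular, $U_t=U_t^{[J]}+\sum_{j\ge J}W_{t,j}$ in $L_2$.

**Lemma 2.** *Let Assumptions 2 and 3 hold. Let $I\subset\{1,\dots,T\}$ be an interval, let $0\le J\le J_1$ with $2^{J_1}\ge|I|$, and let $\lambda\ge1$. Then*
$$\mathsf E\max_k\Big|\sum_{t\in I,\,t\le k}(U_t-U_t^{[J]})\Big|^2\lesssim|I|\Big[\lambda^2\Big(\sum_{j=J}^{J_1}\delta_j+\sup_{j>J_1}\delta_j\Big)+\lambda^{2-r}\Big].$$

*Proof.* We argue componentwise. Choose conjugate exponents $s>2>s'$ in $(q_*,r)$, and put $\theta=1-2/s=2/s'-1>0$. Use one function $w$ in Lemma 1 for all $q\in\{s',2,s\}$. Set
$$K_j=\lambda2^{j\beta},\qquad h_j=2^jK_j,\qquad e_{t,j}=\lambda^2\delta_j+\lambda^{2-r}K_j^r\,\mathsf Ew(\Xi_t/K_j).$$
The $K_j$ grow geometrically, so $\sum_jK_j^rw(x/K_j)\lesssim x^r$. Hence the second terms of $e_{t,j}$ have sum $\lesssim\lambda^{2-r}$ over $j$.

Since $K_j^{r-2}=\lambda^{r-2}2^j$, Lemma 1 gives $\|W_{t,j}\|_q^q\lesssim2^{-j}K_j^{q-2}e_{t,j}$. Write $e_j(A)=\sum_{t\in A}e_{t,j}$. For every $A\subset I$ with $|A|\lesssim2^j$, it follows that
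$$\Big\|\sum_{t\in A}|W_{t,j}|\Big\|_q^q\lesssim h_j^{q-2}e_j(A). \tag{3}$$

The scales $j>J_1$ contribute an $L_2$-norm of order at most
$$|I|\sum_{j>J_1}2^{-j/2}\sup_te_{t,j}^{1/2}\lesssim|I|^{1/2}\sup_{t,\,j>J_1}e_{t,j}^{1/2},$$
which is admissible. It remains to bound the contribution of $J\le j\le J_1$ by a multiple of $\sum_{j=J}^{J_1}e_j(I)$. Put $S_j=\sum_{t\in I}W_{t,j}$.

*Full sums.* Let $i\le j$. Split $I$ into blocks $A$ of length $2^j$, the last possibly shorter. Let $A^+$ be the set of points of $I$ within distance $2^{j+3}$ of $A$. The sum $\sum_AW_{t,j}$ is orthogonal to $W_{u,i}$ for $u\notin A^+$.

The set $A^+$ consists of $O(2^{j-i})$ blocks of length at most $2^i$. Burkholder's inequality, Hölder's inequality over these blocks, and (3) give
$$\Big\|\sum_{A^+}W_{u,i}\Big\|_s\lesssim2^{(j-i)\theta/2}h_i^{\theta}\,e_i(A^+)^{1/s}.$$
Directly from (3),
$$\Big\|\sum_AW_{t,j}\Big\|_{s'}\lesssim h_j^{-\theta}e_j(A)^{1/s'}.$$
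Now $h_i/h_j\le2^{i-j}$ and $x^{1/s}y^{1/s'}\le x+y$. The sets $A^+$ have bounded overlap. Multiplying the two bounds and summing over $A$ therefore yields
$$|\mathsf ES_iS_j|\lesssim2^{-(j-i)\theta/2}\big(e_i(I)+e_j(I)\big).$$
Thus $\mathsf E(\sum_jS_j)^2\lesssim\sum_je_j(I)$. By Doob's inequality, the same bound holds for the second moment of $\max_k|\mathsf E(\sum_jS_j\mid\mathcal F_k)|$.

*Partial sums.* Put
$$R_j=\max_{k\in I}\Big|\sum_{t\in I,\,t\le k}W_{t,j}-\mathsf E(S_j\mid\mathcal F_k)\Big| .$$
Only dates with $|t-k|<2^{j+2}$ contribute to the difference. For $k\in A$ it is therefore at most $\Gamma_A+\mathsf E(\Gamma_A\mid\mathcal F_k)$, where $\Gamma_A=\sum_{A^+}|W_{t,j}|$. Doob's inequality and (3), summed over $A$, give $\|R_j\|_q^q\lesssim h_j^{q-2}e_j(I)$. For $i\le j$,
$$\mathsf ER_iR_j\le\|R_i\|_s\|R_j\|_{s'}\lesssim2^{-(j-i)\theta}\big(e_i(I)+e_j(I)\big).$$
Hence $\mathsf E(\sum_jR_j)^2\lesssim\sum_je_j(I)$ as well. ∎

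**Lemma 3.** *Let Assumptions 1–3 and (1) hold, and let $l$ be as in Assumption 5. There are $N=o(l)$ and $K$ with $K^4(T^{-1/2}+l/T)\to0$, and martingale differences $\xi_i$ with $|\xi_i|\le2K$, attached to the blocks $I_i=((i-1)N,iN]$, with the following properties. Uniformly over intervals $I\subset\{1,\dots,T\}$ with $|I|\ge l$,*
$$\Big\|\max_k\Big|\sum_{t\in I\cap(0,k]}U_t-\sum_{i:\,I_i\subset I\cap(0,k]}\xi_i\Big|\Big\|_2=o(|I|^{1/2}). \tag{4}$$
*For every $s\in[0,1]$,*
$$T^{-1}\sum_{i\le sT/N}\xi_i\xi_i'\to_psD. \tag{5}$$

*Proof.* Put $J=\lfloor\eta\log_2T\rfloor$, $M=2^{J+1}$, $N=M^3$ and $K=N^{r/(r-2)}$. Fix $\eta>0$ so small that
$$N\le T^{1/4},\qquad Nl^{1/r}=o(l^{1/2}),\qquad K^4(T^{-1/2}+l/T)\to0 .$$
Apply Lemma 2 with $J_1=\lceil\log_2T\rceil$. Use (2), and let first $T$ and then $\lambda$ tend to infinity. This shows that replacing $U_t$ by $U_t^{[J]}$ costs $o(|I|^{1/2})$ in the norm of (4), uniformly over intervals of any length.

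Let $\xi_i^\circ$ be the sum of $U_t^{[J]}$ over $I_i$, omitting the first and last $M$ dates. These sums are martingale differences for $(\mathcal F_{iN})$, and $\|\xi_i^\circ\|_r\lesssim N$. Define $\xi_i$ as $\xi_i^\circ1_{\{|\xi_i^\circ|\le K\}}$ minus its conditional mean given $\mathcal F_{(i-1)N}$. Three errors remain:

- The omitted parts have $L_2$-norm $O(M)=o(\sqrt N)$ per block. They form three interleaved martingale difference sequences.
- The martingale differences $\xi_i^\circ-\xi_i$ have second moment $\lesssim N^r/K^{r-2}=1$.
- The maximum over incomplete blocks has $L_r$-norm $\lesssim N|I|^{1/r}$.

Doob's inequality now proves (4). The same estimates show that $Z_i=\sum_{I_i}U_t$ satisfies $\max_i\|Z_i-\xi_i\|_2=o(\sqrt N)$.

By (4) and Assumption 1, the expectation of the left side of (5) tends to $sD$. In particular, $\sum_i\mathsf E|\xi_i|^2=O(T)$.

Put $m=\lceil\sqrt T\rceil$. Let $\tilde Z_i$ be the projection of $\mathsf E(Z_i\mid\mathcal F_{(i-1)N-m}^{iN+m})$ onto the ball of radius $K$. Lemma 1, with truncation level $m^\beta$, gives $\psi_{t,2}(m)^2\lesssim c_m+1/m\lesssim1/m$. Hence
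$$\|Z_i-\tilde Z_i\|_2\lesssim Nm^{-1/2}+1\lesssim1 .$$
By Cauchy–Schwarz, $\sum_i\mathsf E|\xi_i\xi_i'-\tilde Z_i\tilde Z_i'|=o(T)$.

Finally, apply the mixing inequality to blocks more than $3m$ apart. Each entry of $T^{-1}\sum_{i\le sT/N}\tilde Z_i\tilde Z_i'$ then has variance $\lesssim K^4(m/T+\alpha_m)$. This tends to zero because $\alpha_m\lesssim1/m$, and (5) follows. ∎

### Proof of Theorems 1, 2 and 4

The null is the case $g=0$. Where no block length is given, apply Lemma 3 with $l=\lceil\sqrt T\rceil$.

*The fluctuation process.* We use the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It states that martingales starting at zero converge to $D^{1/2}$ times a standard Brownian motion if their largest jump tends to zero in mean and their quadratic variation tends in probability to $sD$ for every $s$. By Lemma 3, $T^{-1/2}\sum_{t\le sT}U_t$ has this limit.

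Let $y_t$ be $Y_t$ minus the vector of null moments. Then $y_t=U_t+O(T^{-1/2})$ with a deterministic remainder, and $H\,\mathsf Ey_t=T^{-1/2}g(t/T)$.

Suppose a sample or resample has correlations $\hat\rho$ and average $\bar y$ of the $y_t$. Then
$$|\hat\rho-\rho-H\bar y|\lesssim\min(|\bar y|,|\bar y|^2). \tag{6}$$
For small $\bar y$ this is Taylor's theorem. Otherwise it holds because correlations are bounded.

Put $\Sigma_k=\sum_{t\le k}y_t$. By (6), $k(\hat\rho_k-\rho)/\sqrt T$ differs from $H\Sigma_k/\sqrt T$ by
$$O\big(T^{-1/2}|\Sigma_k|\min(1,|\Sigma_k|/k)\big).$$
This is $o_{\mathsf P}(1)$ uniformly in $k\le T^{3/4}$, by the functional limit. It is $O_{\mathsf P}(T^{-1/4})$ uniformly in the remaining $k$. The two process limits follow.

*The bootstrap mean.* Let $G_u$, $u\le n:=T-l+1$, be the window sums of $y_t$, and let $\bar G$ be their average. Then $\max_u|G_u|=O_{\mathsf P}(\sqrt T)$. Telescoping gives $|\bar G|\le2l\max_k|\Sigma_k|/n=O_{\mathsf P}(l/\sqrt T)$. Consequently
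$$\mathsf{Cov}^*(\sqrt T\bar y^*)=\frac{1+o(1)}{nl}\sum_uG_uG_u'+o_{\mathsf P}(1).$$

By (4), replacing $G_u$ by the sum of the $\xi_i$ inside its window has $L_2$-error $o(\sqrt l)$. After this replacement, $(nl)^{-1}\sum_uG_uG_u'$ becomes $n^{-1}\sum_{i,k}\omega_{ik}\xi_i\xi_k'$. Here $0\le\omega_{ik}\le1$, and $\omega_{ik}=0$ for $|i-k|>l$.

By martingale orthogonality, the off-diagonal part has second moment $O(K^4l/T)\to0$. On the diagonal, $\omega_{ii}=(l-N+1)/l$, except within distance $l$ of the ends of the sample. The end blocks are negligible by (5) with $s$ near $0$ and $1$. Hence (5) and Cauchy–Schwarz give $\mathsf{Cov}^*(\sqrt T\bar y^*)\to_pD$.

*The bootstrap correlations.* The fourth moment formula for independent sums gives
$$\mathsf E^*|\sqrt T\bar y^*|^4\lesssim\frac{T^2|\bar G|^4}{l^4}+\sigma_*^4+\frac{\max_u|G_u|^2}{T}\,\sigma_*^2=O_{\mathsf P}(1),$$
where $\sigma_*^2$ is the trace of $\mathsf{Cov}^*(\sqrt T\bar y^*)$. With (6), this proves the moment bound in Theorem 2. It also gives
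$$T\,\mathsf E^*|\hat\rho^*-\rho-H\bar y^*|^2=O_{\mathsf P}(1/T).$$
Therefore $\mathsf{Cov}^*(\sqrt T\hat\rho^*)\to_pHDH'=E$. By the moment bound, $\hat E$ differs from this matrix by $O_{\mathsf P}(B^{-1/2})$. ∎

### A burst process

The lower bounds share one construction. It suffices to take $p=2$, since further coordinates can be independent standard normal variables.

Take scales $J\le j\le J_1$ and numbers $K_j>0$ and $e_j\ge0$. Put $h_j=2^jK_j$, and suppose $\sum_je_j/h_j\le1/4$. Let $\zeta_{j,u}$, $u\in\mathbb Z$, be independent variables with
$$|\zeta_{j,u}|\le2K_j,\qquad\mathsf P(\zeta_{j,u}\ne0)\le e_j/h_j^2 .$$
With independent standard normal variables $g_{j,u,t}$, define
$$Z_t=\sum_j\ \sum_{t-2^j<u\le t}|\zeta_{j,u}|^{1/2}\,g_{j,u,t}\,(1,\operatorname{sgn}\zeta_{j,u})' .$$
Given $\zeta$, the $Z_t$ are independent and centered. Both variances equal $\sum|\zeta_{j,u}|$ and the covariance is $\sum\zeta_{j,u}$, where the sums run over the indices in the display.

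**Lemma 4.** *(a) $\mathsf E|Z_t|^{2r}\le C_r\big(1+\sum_je_jK_j^{r-2}/2^j\big)$.*

*(b) The process is NED on an i.i.d. sequence, with squared coefficient at lag $m$ at most $4\sum_{2^j>m}e_j/h_j$. Its own mixing coefficient at lag $m$ is at most $2\sum_{2^j>m}e_j/(h_jK_j)$.*

*(c) Let $K_j=\lambda2^{j\beta}$ with $0<\lambda\le1$, and suppose $\sum_{j=J}^{J_1}\delta_j\ge4\Lambda/\lambda^2$. Then the $e_j$ can be chosen with sum $\Lambda$ so that either the first bound in (b) is at most $4v_m^2$ for all $m$, or the second is at most $2\alpha_m$ for all $m$.*

*Proof.* For (a), condition on $\zeta$ and apply Rosenthal's inequality to the nonnegative sum $\sum|\zeta_{j,u}|$.

For (b), generate $\zeta_{j,u}$ from $V_u$ and $g_{j,u,t}$ from $V_t$. The terms with $2^j\le m$ are $\mathcal F_{t-m}^{t+m}$-measurable. The other terms have total second moment at most $4\sum_{2^j>m}e_j/h_j$.

The dates up to $t$ and those from $t+m$ on share at most $2^j$ variables $\zeta_{j,u}$ of scale $j$, and none if $2^j\le m$. Replace the shared variables by independent copies at the later dates. This makes the two parts independent. It changes the path with probability at most $2\sum_{2^j>m}2^je_j/h_j^2$.

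For (c), one of the two terms of $\delta_j$ has sum at least $2\Lambda/\lambda^2$. Accordingly, take $(x_j,\omega_j)=(v_{2^j}^2,h_j)$ or $(\alpha_{2^j},h_jK_j)$, and put $x_{J_1+1}=0$. Since $\omega_j\ge2\omega_{j-1}$, summation by parts gives
$$\sum_j\omega_j(x_j-x_{j+1})\ge\tfrac12\sum_j\omega_jx_j\ge\Lambda .$$
Choose $e_j\le\omega_j(x_j-x_{j+1})$ with sum $\Lambda$. The corresponding bound in (b) then telescopes. ∎

In either case of (c), Assumption 3 holds with $L=2$. In the second case the process serves as its own base sequence. The proof of (b) is unaffected by adding serially independent noise, or by using independent constructions on disjoint time intervals.

### Proof of Theorem 3

*Parameters.* Since (2) fails, there are $\Lambda\in(0,1/2]$ and infinitely many $J$ such that $\sum_{j=J}^{J_1}\delta_j\ge4\Lambda$, where $J_1=\lfloor1.1J\rfloor$. Apply Lemma 4(c) with $\lambda=1$. Keep infinitely many large $J$ for which the same case of (c) occurs.

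Each such $J$ defines a stage $(T_0,T]$ by
$$h=2^{J(1+\beta)},\qquad T_0=\lfloor h^{1.5}\rfloor,\qquad T=2\lfloor h^{1.9}\rfloor .$$
Note that $2^{J_1}\le h^{1.1}=o(T_0)$. Thin the stages so that $T_0\ge T_-^3$, where $T_-$ is the end of the preceding stage. The values $T$ form the required subsequence.

*Observations outside the stages.* For $0\le c<1$, let $P_c$ be the following law:

- with probability $c$, uniform on $\{\pm1\}^2$;
- with probability $(1-c)^2$, uniform on the four points of the coordinate axes with squared norm $2/(1-c)$;
- otherwise, zero.

It has mean zero and identity covariance matrix. Under $P_c$, the vector $(X_1,X_2,X_1^2,X_2^2,X_1X_2)$ has the block diagonal covariance matrix
$$D_c=\operatorname{diag}\left(I_2,\begin{pmatrix}1+c&c-1\\c-1&1+c\end{pmatrix},c\right)=:D_0+cG .$$
This matrix is positive definite for $c>0$. Outside the stages, let the $X_t$ be i.i.d. with law $P_\Lambda$.

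*Observations in a stage.* Each stage is independent of everything else. For $T_0<u\le T/2$, let
$$\mathsf P(\zeta_{j,u}=K_j)=\frac{e_j}{2h_j^2},\qquad\mathsf P(\zeta_{j,u}=-2K_j)=\frac{e_j}{8h_j^2},$$
and let $\zeta_{j,u}=0$ otherwise. For $T/2<u\le T$, reverse the signs. For all other $u$, put $\zeta_{j,u}=0$. Within the stage,
$$4^j\mathsf E\zeta_{j,u}^2=e_j,\qquad\mathsf E\zeta_{j,u}|\zeta_{j,u}|=0,\qquad2^j\mathsf E\zeta_{j,u}=\pm\frac{e_j}{4h_j}. \tag{7}$$

Put $d=\sum_je_j/(4h_j)$. Then $\Lambda h^{-1.1}/4\le d\le h^{-1}$, so
$$Td^2\to0,\qquad T_0=o(T^2d^2). \tag{8}$$
The variances of $Z_t$ are at most $3d$. Its covariance $d_t$ satisfies $|d_t|\le d$. Apart from $O(2^{J_1})$ dates, $d_t=d$ before $T/2$ and $d_t=-d$ afterwards.

With independent $\varepsilon_t\sim P_0$, set
$$X_t=(I_2-\mathsf{Cov}\,Z_t)^{1/2}\varepsilon_t+Z_t,\qquad T_0<t\le T .$$
Every observation has mean zero and identity covariance matrix. Thus $H_0$ and Assumption 4 hold. Lemma 4 gives Assumptions 2 and 3.

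*Assumption 1.* For $T_0<n\le T$, decompose the covariance of $\sum_{T_0<t\le n}Y_t$ by conditioning on $\zeta$.

We have $\mathsf E|Z_t|^4\lesssim d^2+\sum_je_j2^{-j}\to0$. Hence $X_t-\varepsilon_t\to0$ in $L_4$, uniformly over the stage. By conditional independence, the expected conditional covariance is $(n-T_0)(D_0+o(1))$.

Up to a constant, the conditional mean is the sum of the independent vectors $(0,0,|\zeta_{j,u}|,|\zeta_{j,u}|,\zeta_{j,u})$, each multiplied by the length of its burst inside $(T_0,n]$. By (7), and because $\mathsf P(\zeta_{j,u}\neq0)\to0$, its covariance is
$$\sum_j\big(n-T_0+O(2^j)\big)e_j\,(G+o(1))=(n-T_0)\Lambda G+o(n).$$
The total is $(n-T_0)D_\Lambda+o(n)$. Adding the earlier stages and the observations between them gives $\mathsf{Cov}(\sum_{t\le n}U_t)=nD_\Lambda+o(n)$ along all $n$. This is Assumption 1.

*The statistic.* A stage contains a burst with probability at most $T\sum_je_j/h_j^2\le h^{-0.1}$. These bounds are summable, so almost surely only finitely many bursts occur. Condition on such a realization of all the $\zeta$. The observations are then independent, with uniformly bounded moments of every order.

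In all late stages $Z_t=0$. The matrix multiplying $\varepsilon_t$ is symmetric with equal diagonal entries, and $\varepsilon_t$ lies on an axis and has squared norm $2$. It follows that
$$X_{1,t}X_{2,t}=-d_t\qquad\text{exactly, for }T_0<t\le T .$$
The conditional mean of $y_t$ is bounded for $t\le T_-$, zero for $T_-<t\le T_0$, and $O(d)$ in the stage. By (6) and (8), for $k\in\{T/2,T\}$,
$$k\hat\rho_k=\sum_{t\le k}X_{1,t}X_{2,t}+O_{\mathsf P}(1)=-\sum_{T_0<t\le k}d_t+O_{\mathsf P}(\sqrt{T_0}).$$
Hence
$$\sqrt T(\hat\rho_{T/2}-\hat\rho_T)=-(1+o_{\mathsf P}(1))\,d\sqrt T. \tag{9}$$

*The bootstrap.* The number of times a date is resampled is binomial with bounded mean, and is independent of the data. Conditioning on these counts gives
$$\|\bar y^*\|_4\lesssim T^{-1/2}+d+T_-/T\lesssim T^{-1/2}.$$
The remainder in (6) therefore contributes $O(1/T)$ to the expected bootstrap variance.

For the linear term, consider the window sums of $X_{1,t}X_{2,t}$. Their variances add up to $O(lT_0)$. Their squared means add up to $O(Tl^2d^2+T_-^3)$. Dividing by $Tl$ and using (8), we obtain, for every $B$,
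$$\mathsf E(\hat E\mid\zeta)\lesssim ld^2+T_0/T=o(Td^2).$$
Together with (8) and (9), this proves the three limits conditionally. Dominated convergence removes the conditioning.

For $p>2$, the added coordinates contribute a positive definite diagonal block to $D$. The claim on $A_T$ then follows from $|\hat E^{-1/2}x|_1\ge|x_1|/\hat E_{11}^{1/2}$. ∎

### Proof of Theorem 5

*Upper bounds.* Reject when the two half-sample averages of some cross product differ by more than a threshold. By Markov's inequality, it suffices to bound $\mathsf E|\sum_{t\in I}U_t|$ for each half $I$.

The terms $U_t^{[0]}$ have covariances of finite range and contribute $O(\sqrt T)$. If $\sum c_m<\infty$, Lemma 2 with $J=0$ and $\lambda=1$ gives the same bound for the rest. This proves the upper bound in (i).

For (ii), put
$$z=\min\Big\{\frac{2a}{r-1},\frac br\Big\},\qquad q_0=\frac{1+zr}{1+z}.$$
Then $\kappa=1-1/q_0=z(r-q_0)/q_0$ and $1<q_0<2$. For $m=2^j$ and $1\le q\le2$, Lemma 1 with $K=m^z$ gives
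$$\|W_{t,j}\|_q\lesssim m^{-a}+m^{-z(r-q)/q}.$$
Apply the von Bahr–Esseen inequality to the martingale blocks of $S_j=\sum_{t\in I}W_{t,j}$. This yields
$$\|S_j\|_q\lesssim T^{1/q}\min(m,T)^{1-1/q}\big(m^{-a}+m^{-z(r-q)/q}\big).$$

If $a<\kappa$, take $q=q_0$. The sum over $j$ is then $O(T^{1-a})$.

If $a>\kappa$, the term $m^{-a}$ can be dropped for $q$ near $q_0$. The bound is then at most a multiple of
$$T^{1/q_0}x_j^{1-q_0/q},\qquad x_j=m^{1+z}T^{-1/q_0}.$$
Take $q>q_0$ when $x_j\le1$, and $q<q_0$ otherwise. Both series are geometric, with sum $O(T^{1-\kappa})$.

*Lower bounds from bursts.* Let
$$\mathsf P(\zeta_{j,u}=\pm K_j)=(1\pm\vartheta_j)\frac{e_j}{2h_j^2},\qquad0\le\vartheta_j\le1,$$
and let $\zeta_{j,u}=0$ otherwise. Add independent spherical Gaussian noise to $Z_t$ to make the variances one. The noise variance does not depend on $\vartheta$. The result is strictly stationary, with correlation $\sum_j\vartheta_je_j/h_j$.

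Under the null, take $\vartheta=0$. Under the alternative, take independent halves, with parameter $0$ in the first and $\vartheta$ in the second.

By the coupling in Lemma 4, making the null halves independent costs at most $2\sum_je_j/(h_jK_j)$ in total variation. If $2^{J_1}\le T/2$, the remaining Kullback–Leibler divergence is at most $T\sum_j\vartheta_j^2e_j/h_j^2$. Suppose that these two quantities are at most $1/4$ and $1/16$. By Pinsker's inequality, the total variation distance is then below $1/2$. Hence
$$\Delta_T\ge\sum_j\vartheta_je_j/h_j. \tag{10}$$

Suppose that $\sum c_m=\infty$. Fix $\Lambda\ge1$ and put $\lambda=\Lambda^{-\beta}$ and $K_j=\lambda2^{j\beta}$. Choose $J$ so large that $\Lambda/h_J\le1/4$ and $\Lambda/(h_JK_J)\le1/8$. Then choose $J_1$ and the $e_j$ by Lemma 4(c). The sum in Lemma 4(a) equals $\lambda^{r-2}\Lambda=1$, so $L_0$ does not depend on $\Lambda$.

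For large $T$ we may take $\vartheta_j=h_j/(4\sqrt{T\Lambda})$. Then (10) gives $\sqrt T\Delta_T\ge\sqrt\Lambda/4$. Since $\Lambda$ is arbitrary, $\sqrt T\Delta_T\to\infty$.

The bound $\Delta_T\gtrsim T^{-1/2}$ always holds, since for independent Gaussian data a small jump $\Delta$ from zero has divergence $O(T\Delta^2)$. This completes (i).

For (ii), use a single scale. Let $m=2^j$ be the smallest power of two with $m^{1+zr}\ge16T$, and take
$$K_j=m^z,\qquad e_j=mK_j^{2-r},\qquad\vartheta_j=1 .$$
The sum in Lemma 4(a) equals one. At lags below $m$, the bounds in Lemma 4(b) are $4m^{-z(r-1)}$ and $2m^{-zr}$, and at other lags they vanish. By the definition of $z$, one of them gives Assumption 3. For large $T$, (10) yields
$$\Delta_T\ge m^{-z(r-1)}\asymp T^{-\kappa}.$$

*The lower bound $T^{-a}$.* Put $d=T^{-a}$. Let $\chi$ be a symmetric random sign generated from $V_1$. Set $\chi_t=\chi$ in the first half of the sample and $\chi_t=-\chi$ in the second. With independent standard normal variables generated from $V_t$, let
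$$X_t=\big(g_{1,t},\ \sqrt{1-d^2}\,g_{2,t}+d\chi_tg_{1,t}\big)'.$$
This process has unit variances and zero correlation. Its NED coefficient on the i.i.d. sequence $(V_t)$ is at most $d\le m^{-a}$ for $m<T$, and zero afterwards. It therefore belongs to the null class.

Conditioning on $\chi$ shows that its law is an equal mixture of two alternatives. Each has independent Gaussian observations and a jump of size $2d$. The two maximal error probabilities of any test thus add up to at least one, and $\Delta_T\ge2T^{-a}$. ∎
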